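# The Price of Nesting in Anytime Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime linear predictor computes its features in a fixed order, so its models are nested, while the best subsets of different sizes need not be. Hu, Grubb, Bagnell and Hebert showed that greedy orders retain a fraction $1-e^{-\gamma}\approx\gamma$ of the optimal explained variance, where $\gamma$ is the smallest eigenvalue of the regularized correlation matrix. They also showed that a constant fraction at all budgets requires four times the cost when features can be arbitrarily expensive.

We determine, up to constant factors, what the best order can guarantee. With unit costs and no extra budget, the answer is $\gamma^{4/5}\ln^{1/5}(1/\gamma)$. One extra feature raises it to $\gamma^{2/3}$, and no fixed number of extra features does better. With that one extra feature, we also find the answer for every cost factor between 1 and 4. Its exponent descends a staircase $1/2,\,2/5,\,1/3,\,1/4,\,1/5,\dots$ and is $\Theta(\varepsilon^{3/2})$ at cost factor $4-\varepsilon$. The impossibility results are unconditional and apply to every order.

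## 1 INTRODUCTION AND BACKGROUND

An anytime predictor must have an answer ready whenever it is stopped. Hu et al. (2016) obtain such predictors by ordering the features and fitting a linear model to each prefix. A single order then competes with a different best subset at every budget. We ask how much explained variance this necessarily loses.

Formally, we have $D$ standardized features whose sample correlation matrix $\hat\Sigma$ has smallest eigenvalue $\lambda^*$, and a ridge constant $\lambda\ge0$. The matrix $\Sigma=(\hat\Sigma+\lambda I)/(1+\lambda)$ has unit diagonal and smallest eigenvalue $\gamma=(\lambda^*+\lambda)/(1+\lambda)$. The explained variance of a feature set $S$ is
$$F(S)=b_S^T\Sigma_S^{-1}b_S,$$
where $b\neq0$ is proportional to the vector of feature–response correlations. Every positive definite $\Sigma$ with unit diagonal, and every $b$ up to scale, arises from some data set with $\lambda=0$. Until Appendix B, each feature costs 1.

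Let $v(k)=\max_{|S|\le k}F(S)$, and let $G_{\langle B\rangle}$ be the longest prefix of a sequence $G$ that costs at most $B$. For a *cost factor* $C\ge1$ and an integer *allowance* $h\ge0$, we seek a sequence with
$$F(G_{\langle Ck+h\rangle})\ge\alpha\,v(k)\qquad\text{for all integers }k\ge1. \tag{1}$$
Let $\alpha_h(\gamma,C)$ be the largest $\alpha$ for which every instance with $\Sigma\succeq\gamma I$ has such a sequence. In particular, $\alpha_0(\gamma,1)$ compares the best nested family of models with best subset selection.

Table 1 states our results. There $\varphi=(1+\sqrt5)/2$, and $C_1=1,\ C_2=\varphi,\ C_3=2,\dots$ is an increasing sequence with limit 4, defined in Section 4.

**Table 1: The optimal guarantee as $\gamma\to0$. Implied constants depend only on $C$.**

| Cost factor | Allowance | $\alpha_h(\gamma,C)$ |
|---|---|---|
| $C=1$ | $h=0$ | $\Theta\big(\gamma^{4/5}\ln^{1/5}(1/\gamma)\big)$ |
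| $C=1$ | $h\ge1$ | $\Theta(\gamma^{2/3})$ |
| $1<C<\varphi$ | $h\ge1$ | $\Theta(\gamma^{1/2})$ |
| $C=\varphi$ | $h\ge1$ | $\Theta(\gamma^{2/5})$ |
| $C_{n-1}<C\le C_n$, $n\ge3$ | $h\ge1$ | $\Theta(\gamma^{1/n})$ |

For $C\ge4$, computing the best subsets of sizes $1,2,4,\dots$ in turn gives $\alpha=1$. This is the doubling argument of Russell and Zilberstein (1991). For $1<C<4$ and $h=0$, our impossibility results still apply, but we do not determine the optimal order of magnitude.

The closest earlier results are the two analyses of Hu et al. (2016). Extending Das and Kempe (2011), they prove that a cost-sensitive Forward Regression prefix of cost exactly $B$ satisfies
$$F(G_{\langle B\rangle})\ge(1-e^{-\gamma B/K})\,v(K)\qquad\text{for every }K. \tag{2}$$
For a fixed cost factor, this guarantee is of order $\gamma$, and we know of no better one for $C<4$. They also prove that a constant-factor guarantee at all budgets needs $C\ge4$. That proof uses uncorrelated features with unbounded costs, so it says nothing about unit costs or about the dependence on $\gamma$. Table 1 shows that the order $\gamma$ can always be improved polynomially. It also shows that correlation alone produces the threshold 4.

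Sequencing for an unknown budget is also studied as incremental maximization. Bernstein et al. (2022) and Disser and Weckbecker (2025) obtain competitive orders for accountable objectives and a relaxation of them. Bienkowski et al. (2026) beat the greedy order for submodular objectives. From Bernstein et al. we borrow two devices: concatenating optimal sets, and building hard instances from disjoint regions. Our exponents come from a property of least squares, namely how much value survives when a few features of a set are missing.

As in Bernstein et al., our positive results take optimal subsets as given. They show which orders exist, and we make no claim about training time. Lin et al. (2026) give conditional hardness results for sparse least squares at a single budget.

The numbers $C_n$ are the optimal ratios of online bidding over $n$ known thresholds. Chrobak et al. (2008) used online bidding to analyze incremental medians. The same numbers appear as $OB_n$ in a recent preprint on the convergence of multislope ski rental to ratio 4 (arXiv:2612.13287). We prove the facts about $C_n$ that we need and claim no priority for them.

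**Contributions**

- We prove that the best nested family of linear models retains a fraction $\Theta(\gamma^{4/5}\ln^{1/5}(1/\gamma))$ of the best-subset explained variance in the worst case.
- With an allowance of at least one feature, we give matching guarantees and hard instances for every $C\in[1,4)$, including the points where the exponent jumps.
- We extend the $\Theta(\gamma^{1/n})$ laws to feature groups with costs.

## 2 RECURSIVE SEQUENCING METHOD

This section describes the recursion behind all of our positive results. Throughout, $\gamma$ is sufficiently small in terms of $C$. For $k\le D$, let $S_k$ be an optimal set of exactly $k$ features.

We spend the allowance on the *free set* $S_h$, which is computed first, and we redefine $v(k)=v(h)$ for $0\le k<h$. Since $\alpha_h$ is nondecreasing in $h$, only $h\in\{0,1\}$ is needed for the guarantees in Table 1. Let
$$A(u)=\min\{k\ge0: v(k)\ge u\}.$$

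After the free set comes a *list* of features. A list may repeat a feature, and repeats are charged in full. Deleting them afterwards can only help.

Fix a target ratio $\beta\in(0,1)$ and a small absolute constant $c>0$. A list *serves* budget $k$ if its longest prefix of cost at most $Ck$, together with the free set, has value at least $c\beta v(k)$. It *covers* $T$ if it serves all budgets $1,\dots,T$. A list that covers $D$ gives (1) with $\alpha=c\beta$.

Write $K(T)=A(\beta v(T))$. We call $T$ *steep* if $1\le T\le7K(T)$. At such a budget, the optimal value has grown by a factor $1/\beta$ within a constant factor of cost.

> **Algorithm 1: Cover$(T)$**
> 1. Let $K=K(T)$. If $K=0$, return the empty list.
> 2. If $T>7K$, return Cover$(5K)$ followed by $S_K$.
> 3. Otherwise, apply the *steep step* for the cost factor $C$ (Sections 3 and 4).

**Lemma 2.1.** *Suppose that each steep $T$ can be covered at cost at most $4K(T)$ whenever every $T'<T$ can be covered at cost at most $5K(T')$. Then every $T$ can be covered at cost at most $5K(T)$.*

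*Proof.* We use induction on $T$. If $K=K(T)=0$, the free set suffices. If $T$ is steep, the hypothesis applies.

Otherwise, let $T'=5K<T$, so that $K(T')\le K$. If $T'$ is steep, it can be covered at cost at most $4K(T')\le4K$. If not, it can be covered at cost at most $5K(T')<25K/7<4K$. Append $S_K$. This set is complete by cost $5K$ and has value at least $\beta v(T)$, so it serves the budgets in $(5K,T]$. ∎

It remains to supply the steep steps. In each of them we normalize $v(T)=1$, and we use the induction hypothesis in the following form.

> **(R)** For $0<u\le1$, some list of cost at most $5A(\beta u)$ serves all budgets below $A(u)$.

This is trivial if $A(u)=0$. Otherwise take $T'=A(u)-1<T$, for which $v(T')<u$ and hence $K(T')\le A(\beta u)$. Each steep step serves its new budgets with an absolute constant that does not depend on $c$. Thus the constant does not deteriorate along the recursion.

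## 3 THEORETICAL ANALYSIS

This section treats $C=1$. Once some cost has been spent, a new optimal set can no longer be finished on time. The main lemma bounds the value of the unfinished set.

**Lemma 3.1 (main).** *Let $|S|=N$ and $f=\max_{i\in S}F(\{i\})$, and let $s\ge\gamma N$ be an integer. There is an order of $S$ whose prefixes $P_k$ satisfy*
$$\max\{F(P_{N-js}),\,f\}\ \ge\ \frac{\gamma N}{36\,j^3s}\,F(S)\qquad\text{for all integers } j\ge1 \text{ with } js\le N/2 .$$

**Theorem 3.2.** *Let $L=\ln(1/\gamma)$. Then $\alpha_0(\gamma,1)=\Theta((\gamma^4L)^{1/5})$, and $\alpha_h(\gamma,1)=\Theta(\gamma^{2/3})$ for every $h\ge1$.*

The theorem limits every method that outputs nested models, whatever its selection rule or running time. It also shows that a single extra feature is worth a factor $\gamma^{-2/15}$, up to a logarithm. That feature can serve the small budgets while the rest of the sequence completes one valuable set exactly on time.

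We use two supporting lemmas. The first is a version of Maurey's sampling argument (Pisier, 1981), which Shalev-Shwartz et al. (2010) also use to sparsify linear predictors. Its proof is in Appendix A.1. The second provides the building block of all our hard instances, a set of mutually suppressing variables.

**Lemma 3.3 (Subsampling).** *Let $S$, $N$ and $f$ be as above, with $F(S)>0$. Let $P$ be a uniformly random $k$-subset of $S$, where $1\le k\le N$. Then*
$$\text{(a)}\quad \mathbb E\,F(P)\ge\frac{\gamma k}{N}F(S),\qquad\qquad \text{(b)}\quad \mathbb E\,\frac{F(S)}{F(P)+f}\le1+\frac{4(N-k)}{\gamma k}.$$

Under the normalization $v(T)=1$, part (a) gives, for $1\le k\le T$ and $0<u\le1$,
$$v(k)\ge\gamma k/T\qquad\text{and}\qquad A(u)\le\lceil uT/\gamma\rceil. \tag{3}$$

**Lemma 3.4 (Blocks).** *For $N\ge2$ and $V>0$, there is an instance with $N$ features, smallest eigenvalue $\gamma$ and total value $V$ in which any $k<N$ features have value at most $\gamma Vk/(N-k)$.*

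*Proof.* Let all off-diagonal entries of $\Sigma$ equal $-\tau$, where $\tau=(1-\gamma)/(N-1)$. Let all entries of $b$ equal $\sqrt{\gamma V/N}$. The eigenvalues of $\Sigma$ are $\gamma$ and $1+\tau$. Any $k$ features have value
$$\frac{\gamma Vk}{N(1-(k-1)\tau)}.$$
This equals $V$ at $k=N$, and $1-(k-1)\tau\ge(N-k)/N$. ∎

We call this instance a *block* of size $N$ and value $V$. We combine blocks by making them mutually uncorrelated. Values then add across blocks, and the smallest eigenvalue remains $\gamma$.

*Proof (of Lemma 3.1, using Lemma 3.3).* We may assume $F(S)>0$. Order $S$ uniformly at random and put $Z_j=F(S)/(F(P_{N-js})+f)$. For $js\le N/2$, Lemma 3.3(b) gives
$$\mathbb E Z_j\le1+\frac{8js}{\gamma N}\le\frac{9js}{\gamma N}.$$
So $\sum_j\gamma NZ_j/(18j^3s)$ has expectation at most $\sum_j1/(2j^2)<1$. For some order, every term is at most 1. The lemma follows because the maximum of two numbers is at least half their sum. ∎

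*Proof (of the guarantees in Theorem 3.2).* Take $\beta=(\gamma^4L)^{1/5}$ if $h=0$, and $\beta=\gamma^{2/3}$ if $h=1$. In both cases $\gamma\le\beta$, $\beta^3\le\gamma^2$, and $L\gamma/\beta\to0$. Let $T$ be steep, and set
$$K=A(\beta)\ge T/7,\qquad \theta=\gamma T/\beta .$$
By Lemma 2.1, it suffices to cover $T$ at cost at most $4K$. All budgets considered below are at most $T$. Value $\beta$ is enough for any of them, and value $\beta^2$ is enough for those below $K$.

**(Case 1) $\theta\ge1$.** By (3) and $\beta^3\le\gamma^2$, we have $A(\beta^2)\le\lceil\theta\rceil\le2\theta$. Use (R) to serve the budgets below $K$, and append $S_1$. The cost so far is at most $s:=\lceil11\theta\rceil\le12\theta$. Since $s/K\le84\gamma/\beta$, we have $(L+2)s\le K/2$.

Choose $N\in[K,T]$ to maximize $v(N)e^{-N/s}$. Comparing with $K$ gives $N-K\le s\ln(1/\beta)\le sL$. Append $S_N$ in the order of Lemma 3.1, which applies because $s\ge\theta\ge\gamma N$. The total cost is at most $N+s\le2K$. Budgets $k\ge N+s$ receive value $v(N)\ge\beta$.

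For $K\le k<N+s$, let $j=\lceil(N+s-k)/s\rceil$. Then $js\le(L+2)s\le N/2$. Also $k-N<(2-j)s$, so the choice of $N$ gives $v(k)\le e^{2-j}v(N)$. The first $k$ entries of the list contain $S_1$ and the first $N-js$ features of $S_N$. Their value is therefore at least
$$\frac{\gamma N}{36j^3s}\,v(N)\ \ge\ \frac{\beta}{36\cdot84}\cdot\frac{e^{j-2}}{j^3}\,v(k)\ \ge\ c\beta v(k).$$

**(Case 2) $\theta<1$.** By (3), $v(1)\ge\gamma/T>\gamma^2/\beta\ge\beta^2$. So $S_1$ serves all budgets below $K$. If $h=1$, then $S_1$ is free and the list $S_K$ covers $T$. This completes the proof for $h=1$.

From now on $h=0$. Put $\ell=\theta^2L$, and use the first subcase that applies.

**(Case 2.1) $v(K)\le v(1)/\beta$.** Use the list $S_1,S_K$. The first set serves the budgets up to $K$, and the second serves the rest.

**(Case 2.2) $v(k)\le\beta k/\ell$ for all $1\le k<K$.** List $S_K$ in the order given by Forward Regression on its own features. Since Case 2.1 fails, $v(K)>\gamma/(\beta T)$. By (2), the first $k<K$ features have value at least
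$$\frac{\gamma k}{2K}v(K)\ \ge\ \frac{\gamma^2k}{2\beta T^2}\ =\ \frac{\gamma^4k}{2\beta^3\theta^2}\ =\ \frac{\beta^2k}{2\ell}\ \ge\ \frac\beta2\,v(k).$$
Budgets $k\ge K$ receive all of $S_K$.

In the remaining subcases, some $1\le k_0<K$ satisfies $\beta>v(k_0)>\beta k_0/\ell$. Hence $k_0<\ell<L$ and $v(k_0)>\beta/L$. Moreover $\theta>L^{-1/2}$, so $K\ge\theta\beta/(7\gamma)\ge2L+2$. Let $T_0=\min\{T,K+k_0\}$.

**(Case 2.3) $v(T_0)\le1/L$.** Use the list $S_1,S_{k_0},S_K$. The second set is complete by cost $K$ and serves the budgets in $[K,T_0]$. The third serves those above $T_0$.

**(Case 2.4) $v(T_0)>1/L$.** Let $\rho=\exp(1/(10\theta^2))$, and choose $N\in[K,T_0]$ to maximize $v(N)\rho^{-N}$. Then
$$v(N)\ge\rho^{-\ell}v(T_0)>\gamma^{1/10}/L .$$
By Lemma 3.3(a), the best single feature of $S_N$ has value at least
$$\frac{\gamma v(N)}{T}\ \ge\ \frac{\gamma^{2.1}}{\beta L}\ \ge\ \beta^2 .$$
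Order $S_N$ by Lemma 3.1 with $s=1$, which is allowed because $\gamma N\le\beta\theta<1$. Then move the best feature to the front. That feature serves the budgets below $K$, and the whole set serves those from $N$ on.

A budget $k=N-i\ge K$ with $i\ge1$ receives the best feature and $P_{N-i-1}$. Here $i+1\le L+1\le N/2$ and $v(N)\ge\rho^iv(k)$. The value received is at least
$$\frac{\gamma N}{36(i+1)^3}\,v(N)\ \ge\ \frac{\beta}{252}\cdot\frac{\theta\rho^i}{(i+1)^3}\,v(k).$$
Since $\theta\rho\ge1/10$ and $\rho\ge e^{1/10}$, this is at least $c\beta v(k)$.

Every list in Case 2 costs at most $2K$, as required. ∎

We now construct the matching instance for $h=0$. It contains many blocks of nearly equal size, with geometrically growing values. A sequence that does not begin with the smallest of them is caught one feature short of completing a block. A sequence that does begin with it performs badly at a small budget.

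*Proof (of the impossibility results in Theorem 3.2).* The bound for $h\ge1$ is the case $n=1$ of Theorem 4.2 below. For $h=0$, let
$$\beta=(\gamma^4L)^{1/5},\qquad N=\lceil\beta/\gamma\rceil,\qquad m=\lceil2\ln N\rceil .$$
For $i=0,\dots,m$, take a *large block* $B_i$ of size $N+i$ and value $V_i=e^{i-m}$. Add one *small block* of size $m+1$ and value $\beta$. For small $\gamma$,
$$m\le L,\qquad 2(m+1)\le N,\qquad \gamma N\le2\beta,\qquad \gamma m\le\frac1{eN^2}\le V_0\le\frac1{N^2}.$$
Fix any sequence. Let $t\ge N$ be the first position at which it completes a large block, say $B_i$. We bound all incomplete blocks by Lemma 3.4.

**(Case 1) $t>N+m$.** The first $N+m$ features have value at most $\beta+\gamma(N+m)\le5\beta$, while $v(N+m)\ge1$.

**(Case 2) $t=N$.** The first $N$ features are exactly $B_0$. So the first $m+1$ have value at most
$$2\gamma(m+1)/N^3\ \le\ 4\gamma^4L/\beta^3\ =\ 4\beta^2,$$
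while $v(m+1)\ge\beta$.

**(Case 3) $t=N+j+1$ with $0\le j<m$.** Then $i\le j+1$. At budget $k=N+j$ we have $v(k)\ge V_j$. The prefix consists of all but one feature of $B_i$ and at most $j+1\le m$ other features. The contributions are bounded as follows.

- Block $B_i$ contributes at most $2\gamma NV_i\le4e\beta V_j$.
- The other large blocks contribute at most $2\gamma(j+1)/N\le2\gamma e^j/N\le2e\gamma NV_j\le4e\beta V_j$.
- The small block is incomplete and contributes at most $\gamma m\beta\le\beta V_j$.

In each case, some budget $k$ has $F(G_{\langle k\rangle})\le23\beta\,v(k)$. ∎

## 4 BI-CRITERIA APPROXIMATION AT ALL COST FACTORS

We now let the sequence exceed the budget by a factor $C<4$. Theorem 4.2 gives the hard instances, and Theorems 4.3 and 4.4 give sequences that match them. Both directions rest on the following finite problem.

Let $U=\{p_1<\dots<p_n\}$ be a set of positive numbers. A *schedule* is a choice of indices $0=i_0<i_1<\dots<i_r=n$, and its *bids* are $p_{i_1},\dots,p_{i_r}$. Define
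$$\sigma(U)=\min_{\text{schedules}}\ \max_{1\le j\le r}\ \frac{p_{i_1}+\dots+p_{i_j}}{p_{i_{j-1}+1}},\qquad C_n=\sup_{|U|=n}\sigma(U). \tag{4}$$
Thus, for each $p\in U$, an optimal schedule completes a bid of size at least $p$ within total cost $\sigma(U)p$. The next lemma is proved in Appendix A.2.

**Lemma 4.1.** *We have $C_1=1$, $C_2=\varphi$, $C_3=2$ and $4-C_n=\Theta(n^{-2/3})$. The sequence $C_n$ is strictly increasing, and each supremum is attained. For $n\ge3$, every maximizer satisfies $p_n>C_np_1$.*

**Theorem 4.2.** *Let $U=\{1=p_1<\dots<p_n\}$ and $1\le C\le\sigma(U)$. For every $h\ge0$:*

*(a) $\alpha_h(\gamma,C)=O(\gamma^{2/(2n+1)})$;*

*(b) if $p_n>C$, then $\alpha_h(\gamma,C)=O(\gamma^{1/n})$.*

*The implied constants depend only on $U$ and $C$.*

*Proof.* For (a), set $\beta=\gamma^{2/(2n+1)}$ and $\eta=\sqrt\beta$, so that $\gamma/\eta=\beta^n$. For (b), set $\beta=\eta=\gamma^{1/n}$, so that $\gamma/\eta=\beta^{n-1}$. In both cases $\gamma\eta=\beta^{n+1}$.

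Put $p_0=\eta$, and let $N$ be an integer that is sufficiently large in terms of all other parameters, including $h$. For $i=0,\dots,n$, take a block of size $N_i=\lceil p_iN\rceil$ and value $V_i=\beta^{n-i}$. Call a block *ready* when at most $\eta N/(2n+2)$ of its features are missing. Let $t_i=CN_i+h$.

We claim that if no block $l\ge i$ is ready at cost $t_i$, then the prefix has value $O(\beta V_i)$. The blocks below $i$ contribute $O(\beta V_i)$ even when complete. For a block $l\ge i$, we apply Lemma 3.4.

- Suppose $i\ge1$. Block $l$ contributes $O(\gamma V_l/\eta)$. In (a) this is $O(\beta V_i)$, because $l-i\le n-1$. In (b) the same holds unless $(i,l)=(1,n)$.
- Suppose $(i,l)=(1,n)$ in (b). Block $n$ lacks at least $(p_n-C)N/2$ features, so it contributes $O(\gamma)=O(\beta V_1)$.
- Suppose $i=0$. Block 0 contributes $O(\gamma V_0)$. Every other block has only $O(\eta N)$ selected features, so it contributes $O(\gamma\eta)=O(\beta V_0)$.

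This proves the claim.

Now suppose a sequence satisfies (1) with $\alpha=M\beta$, for a sufficiently large constant $M$. Since $v(N_i)\ge V_i$, for each $i$ some block $l\ge i$ is ready by cost $t_i$. No block $l\ge1$ can be ready by $t_0=O(\eta N)$, so block 0 becomes ready first.

Record each later block whose index exceeds those of all blocks that became ready before it. This gives a schedule $0=i_0<i_1<\dots<i_r=n$ in which block $i_j$ is ready by cost $t_{i_{j-1}+1}$. Counting the features selected by then, we get
$$N(\eta+p_{i_1}+\dots+p_{i_j})-\eta N/2\ \le\ C(Np_{i_{j-1}+1}+1)+h .$$
Since $\eta N/2>C+h$, every ratio in (4) is strictly below $C$. This contradicts $C\le\sigma(U)$. ∎

The proof shows that the dynamic range $1/\gamma$ accommodates $n$ conflicting budgets when the tolerated loss is about $\gamma^{1/n}$. If we tolerate a constant factor more, a steep step faces at most $n-1$ such budgets, and a bidding schedule can handle them.

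When $h=1$, (3) implies
$$A(u)\le2uT/\gamma, \tag{5}$$
because $A(u)=0$ whenever $uT/\gamma\le1$.

**Theorem 4.3.** *If $n\ge2$ and $C_{n-1}<C\le4$, then $\alpha_1(\gamma,C)=\Omega(\gamma^{1/n})$.*

*Proof.* Let $\eta=(C-C_{n-1})/5$, and define $\beta$ by $\beta^n=\gamma\eta^{n-1}/14$. For a steep $T$, put $K_i=A(\beta^i)$. By (5),
$$K_n\le\eta^{n-1}T/7\le\eta^{n-1}K_1 .$$
Hence the smallest $m\ge1$ with $K_{m+1}\le\eta K_m$ satisfies $m\le n-1$ and $K_m>0$.

By (R), we can serve the budgets below $K_m$ at cost at most $5\eta K_m$. Take an optimal schedule for the set $\{K_m,\dots,K_1\}$, and append $S_q$ for each of its bids $q$ in turn.

For $k\in[K_m,T]$, let $i\ge1$ be the smallest index with $K_i\le k$. Then $v(k)\le\beta^{i-1}$. A set of value at least $\beta^i$ is complete by cost $5\eta K_m+C_{n-1}K_i\le Ck$, so $k$ is served. The total cost is at most $CK_1\le4K_1$, and Lemma 2.1 applies. ∎

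At $C=\varphi$, two budgets can be served with no cost to spare. Unfinished sets then matter again, as they did at $C=1$.

**Theorem 4.4.** $\alpha_1(\gamma,\varphi)=\Omega(\gamma^{2/5})$.

*Proof.* Let $\beta=\gamma^{2/5}$, let $T$ be steep, and put $K_i=A(\beta^i)$. By (5), $K_3\le14\gamma^{1/5}K_1$.

**(Case 1) $K_2\le K_1/10$.** By (R), serve the budgets below $K_1$ at cost at most $K_1/2$. Then append $S_{K_1}$. This suffices because $3/2<\varphi$.

In the remaining cases $K_2>K_1/10$. We begin with a list of cost at most $5K_3$ that serves the budgets below $K_2$. If $K_3=0$, we append the optimal sets of an optimal schedule for $\{K_2,K_1\}$, as in Theorem 4.3, and use $C_2=\varphi$.

Otherwise, let $s=\lfloor70\gamma^{1/5}K_1\rfloor$. Then $s\ge5K_3\ge5$, and so $s\ge56\gamma^{1/5}K_1\ge\gamma T$. For small $\gamma$, we also have $K_2+6s\le\varphi K_2$ and $9s\le K_1/2$.

**(Case 2) One of the two schedules has room for the initial list.** If $s+K_1\le\varphi K_2$, append $S_{K_1}$. Otherwise, if $s+K_2+K_1\le\varphi K_1$, append $S_{K_2},S_{K_1}$. Either choice covers $T$.

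**(Case 3) Both inequalities fail.** Then $\varphi K_2<K_1+s$ and $K_1<\varphi(K_2+s)$. Put $x=K_2+5s$ and $y=K_1+5s$. It follows that
$$s+x\le\varphi K_2,\qquad s+x+K_1\le\varphi y,\qquad s+y\le\varphi K_2+8s\le\varphi x. \tag{6}$$
For an index $k>T$, read $S_k$ as $S_T$ and $v(k)$ as 1.

If $v(x)\ge\beta v(y)$, append $S_x,S_{K_1}$. By (6), the first set serves the budgets in $[K_2,y]$, and the second serves the larger ones.

If $v(x)<\beta v(y)$, append $S_y$ in the order of Lemma 3.1 with step $9s$. This set has $N=\min\{y,T\}\ge K_1$ features. By (6), budgets $k\ge x$ receive all of them, and budgets in $[K_2,x)$ receive at least the first $N-9s$. Together with the free feature, the latter budgets receive value at least
$$\frac{\gamma N}{324s}\,v(y)\ =\ \Omega(\gamma^{4/5})\,v(y)\ \ge\ \Omega(\beta)\,v(x).$$

Every list above costs at most $4K_1$, so Lemma 2.1 applies. ∎

These theorems complete Table 1. For $1<C<\varphi$, apply Theorem 4.2(b) to $U=\{1,\varphi\}$. For $C=\varphi$, apply Theorem 4.2(a) to the same set. For $C_{n-1}<C\le C_n$ with $n\ge3$, apply Theorem 4.2(b) to a maximizer from Lemma 4.1. Theorems 4.3 and 4.4 match these bounds.

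Finally, $4-C_n=\Theta(n^{-2/3})$ shows that the exponent at $C=4-\varepsilon$ is $\Theta(\varepsilon^{3/2})$. In particular, a guarantee independent of $\gamma$ requires cost factor 4, even with unit costs and any fixed allowance.

## A Additional Proof Details

### A.1 Proof of Lemma 3.3

The case $N=1$ is trivial, so let $N\ge2$ and work in the coordinates of $S$. Put $w=\Sigma_S^{-1}b_S/F(S)$. Then
$$b^Tw=1,\qquad w^T\Sigma w=1/F(S),\qquad \|w\|^2\le1/(\gamma F(S)).$$
Let $u_i=(N/k)w_i$ for $i\in P$, and $u_i=0$ otherwise. Then $\mathbb E\,u=w$. For every symmetric matrix $M$,
$$\mathbb E\,u^TMu=a\,w^TMw+a'\sum_iM_{ii}w_i^2,$$
where
$$a=\frac{N(k-1)}{k(N-1)}\le1,\qquad a'=\frac Nk-a\le\frac{2(N-k)}k .$$
Take $M=\Sigma$ and $M=bb^T$, and use $\Sigma_{ii}=1$ and $b_i^2\le f$. This gives
$$\mathbb E\,u^T\Sigma u\le\frac{a+a'/\gamma}{F(S)},\qquad \mathbb E(1-b^Tu)^2\le\frac{a'f}{\gamma F(S)}. \tag{7}$$
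Since $u$ is supported on $P$, we have $(b^Tu)^2\le F(P)\,u^T\Sigma u$.

For (a), the Cauchy–Schwarz inequality and (7) give
$$1=(\mathbb E\,b^Tu)^2\le\mathbb E F(P)\cdot\mathbb E\,u^T\Sigma u\le\mathbb E F(P)\cdot\frac{N}{\gamma kF(S)} .$$
For (b), the same inequality gives
$$1\le\Big(\sqrt{F(P)\,u^T\Sigma u}+|1-b^Tu|\Big)^2\le(F(P)+f)\Big(u^T\Sigma u+\frac{(1-b^Tu)^2}f\Big).$$
Divide by $F(P)+f$, take expectations and apply (7). ∎

### A.2 Proof of Lemma 4.1

**Small values.** Clearly $C_1=1$. Since $\sigma(\{1,x\})=\min\{x,1+1/x\}$, we have $C_2=\varphi$.

For three points, bid $p_2,p_3$ if $p_2\le2p_1$. Otherwise, bid all three if $p_1+p_2\le p_3$. In the remaining case $p_1+p_3<2p_2$, and we bid $p_1,p_3$. Each choice has ratio at most 2. All four schedules for $\{1,2,3\}$ have ratio at least 2, so $C_3=2$.

**Monotonicity and attainment.** Suppose that $C_1<\dots<C_{n-1}$ and that these values are attained. Add a point $p_0<p_1/C_{n-1}$ to a maximizer for $C_{n-1}$. A schedule that skips $p_0$ has ratio above $C_{n-1}$. So does one that bids $p_0$, since all its later numerators increase. Thus $C_n>C_{n-1}$. Bidding every point shows that $C_n\le n$.

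If $p_{i+1}/p_i\ge\Lambda$, concatenate optimal schedules for the points on the two sides of this gap. The first costs at most $C_{n-1}p_i$ in total, so $\sigma(U)\le C_{n-1}(1+1/\Lambda)$. Hence a maximizing sequence with $p_1=1$ stays bounded.

Formula (4) is continuous on nondecreasing tuples, so some limit tuple attains $C_n$. It has no repeated entries. Otherwise, an optimal schedule for its distinct values, using the last index of each value, would give ratio at most $C_{n-1}$.

For $n\ge3$, the bids $p_{n-1},p_n$ have ratios $p_{n-1}/p_1$ and $1+p_{n-1}/p_n<2\le C_n$. A maximizer therefore has $p_n>p_{n-1}\ge C_np_1$.

**Lower bound on $C_n$.** Let $m\ge3$ be an integer, let $n\ge m^3$, and put $\omega=\pi/m$ and $p_i=e^{(i-1)\omega^2}$. Suppose that a schedule has ratio at most $4e^{-\omega^2}\cos^2\omega$. Its partial sums $0=s_0<s_1<\dots<s_r$ then satisfy
$$s_{j+1}\le4\cos^2\omega\,(s_j-s_{j-1})\qquad(1\le j<r).$$
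With $u_j=s_j/(2\cos\omega)^j$, this reads $u_{j+1}+u_{j-1}-2u_j\cos\omega\le0$.

If $r\ge m$, multiply by $\sin j\omega$ and sum over $1\le j<m$. The result is $u_m\sin\omega\le0$, which is impossible. So $r<m$. Since $s_1\le4$ and $s_{j+1}\le4s_j$, we get $p_n\le4^m$, contradicting $n\ge m^3$. Therefore
$$C_n\ge4e^{-\omega^2}\cos^2\omega\ge4-8\pi^2/m^2 .$$
Taking $m=\lfloor n^{1/3}\rfloor$ gives $4-C_n=O(n^{-2/3})$.

**Upper bound on $C_n$.** Let $\varepsilon=(3n)^{-2/3}<1/2$ and $C=4-\varepsilon$. Suppose that some $U$ with $n$ points has $\sigma(U)>C$.

A *partial schedule* is an increasing, possibly empty, sequence of bids whose ratios in (4) are at most $C$. None of them reaches $p_n$. If its last index is $i\ge0$ and its total cost is $s$, define its *reach* as $Cp_{i+1}-s$. Let $R(t)$ be the largest reach at total cost at most $t$. Then $Cp_1\le R(t)\le Cp_n$.

For each possible last index, record the least total cost. This gives at most $n$ numbers, including 0. Let $\underline t$ be the largest of them that does not exceed $t$. We claim that
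$$0<x\le R(t)\quad\Longrightarrow\quad R(t+x)\ge Cx-\underline{t+x}. \tag{8}$$
Take a partial schedule attaining $R(t)$. If its next point is at most $x$, append the largest point that is at most $x$. We now have a partial schedule of cost at most $t+x$ whose next point exceeds $x$. Replacing it by the cheapest one with the same last index proves (8).

For $a>0$, let $E_a=\{t>0:R(t)\ge at\}$. This set is bounded and contains all sufficiently small $t$. Let $Z=\{t>0:\underline t>(1-\varepsilon)t\}$.

Suppose $1\le a\le1+\sqrt\varepsilon$, $t\in E_a$ and $t'=(1+a)t$. By (8),
$$\frac{R(t')}{t'}\ \ge\ a-\frac{(a-1)^2+\varepsilon a}{1+a}+1-\frac{\underline{t'}}{t'}\ \ge\ a-\varepsilon+1-\frac{\underline{t'}}{t'} .$$
Consequently,
$$\big((1+a)E_a\big)\setminus E_a\ \subseteq\ Z\cap(E_{a-\varepsilon}\setminus E_a).$$

Measure sets by $dt/t$. Dilation by $1+a$ increases the measure of the part of $E_a$ above any sufficiently small cutoff by $\ln(1+a)$. So the left side has measure at least $\ln2$. The right sides are disjoint for $a=1+i\varepsilon$ with $0\le i\le\lfloor\varepsilon^{-1/2}\rfloor$. Thus $Z$ has measure at least $\varepsilon^{-1/2}\ln2$.

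On the other hand, $Z$ lies in at most $n$ intervals, each of measure $-\ln(1-\varepsilon)\le2\varepsilon$. Hence $\ln2\le2n\varepsilon^{3/2}=2/3$, which is false. We conclude that $C_n\le4-(3n)^{-2/3}$. ∎

## B Extension to Feature Groups with Costs

Suppose that the features form whitened groups with positive integer costs at most $c_{\max}$. Let $v(k)$ be the optimal value at cost at most $k$, and let $S_k$ attain it. Hu et al. (2016, Theorem 3.2) prove (2) in this setting. Take the allowance $h=2c_{\max}$.

For $h\le k\le T$, the longest greedy prefix within cost $k$ either contains every group or costs at least $k/2$. With $v(T)=1$, inequality (2) therefore gives $v(k)\ge\gamma k/(4T)$.

If $k=A(u)>0$, then $k-1\ge h$ and $u>v(k-1)\ge\gamma(k-1)/(4T)$. Hence $A(u)\le8uT/\gamma$, which is (5) with $\gamma/4$ in place of $\gamma$.

Lemma 2.1 and Theorem 4.3 use only (5), the monotonicity of $F$, and complete optimal sets. They therefore apply unchanged, with the total cost in place of $D$. For $n\ge2$ and $C_{n-1}<C\le4$, we obtain a sequence of groups with
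$$F(G_{\langle Ck+2c_{\max}\rangle})\ge\Omega(\gamma^{1/n})\,v(k)\qquad\text{for all }k .$$
Singleton groups of unit cost are a special case, so Theorem 4.2 still applies. Thus, with this allowance, the $\Theta(\gamma^{1/n})$ entries of Table 1 hold for groups with costs at every $C\in(1,4)\setminus\{\varphi\}$.
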